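# Clustering of Linear Bandits without Separation or Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online clustering of linear bandits, in which each of $M$ users is served $T$ times from a common arm set in $\mathbb R^d$, and the users' unknown parameters take at most $k$ distinct values. Standard guarantees need well-separated clusters and diverse arms. Without these assumptions, the known upper and lower bounds differ by a factor of up to $\sqrt d$. We close this gap for arbitrary fixed arm sets and Gaussian noise. For every fixed $k\ge2$ and all $T\ge d^2$, the minimax regret is
$$\widetilde\Theta\big((M+d^{5/8}M^{3/4}+d\sqrt M)\sqrt T\big),$$
where $\widetilde\Theta$ ignores logarithmic factors. Our algorithm, "Explore Subspace, Refine, Regroup" (ESRR), treats users and arms as the two sides of a low-rank bilinear problem. It improves on the earlier bound of $\widetilde O((M\sqrt d+d\sqrt M)\sqrt T)$. The lower bound shows that learning the clusters and their parameters together is polynomially harder than learning either one given the other.

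## 1 Introduction

Take a streaming service that recommends from one catalogue to many subscribers, whose tastes fall into a handful of types. Or take a clinic that tries treatments on patients with a few undiagnosed variants of a disease. If the types were known, the feedback could be pooled within each type. If the preferences of each type were known, a few well-chosen trials would classify each person. The system starts with neither.

This is the *online clustering of bandits* problem of Gentile et al. (2014). Its usual analysis assumes that distinct types are far apart and that the arms cover every direction well. Removing the second assumption is described by Li et al. (2025) as a long-standing open problem. They weaken it, but their bounds still depend on a separation and on a smallest eigenvalue. The closest result free of both is due to Hu et al. (2021), who treat the larger class of tasks with a shared low-dimensional representation. Section 6 gives a fuller comparison.

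In round $t$, a user $m_t\in[M]$ arrives. The learner picks an arm $a_t\in\mathcal A\subset\mathbb R^d$ and observes
$$y_t=\langle a_t,\theta_{m_t}\rangle+\eta_t,\tag{1}$$
where the $\eta_t$ are independent standard Gaussians. The unknown vectors $\theta_1,\dots,\theta_M$ take at most $k$ distinct values. With $T$ visits per user, the regret is
$$\mathrm{Regret}=\sum_{t=1}^{MT}\Delta_{m_t}(a_t),\qquad \Delta_m(a)=\max_{a'\in\mathcal A}\langle a'-a,\theta_m\rangle.\tag{2}$$

Treat $k$ as a constant for now. Running a separate linear bandit algorithm for each user gives regret $\widetilde O(Md\sqrt T)$ (Abbasi-Yadkori et al., 2011). The algorithm of Hu et al. (2021) lowers this to $\widetilde O((M\sqrt d+d\sqrt M)\sqrt T)$. On the other side, learning only the labels costs $\Omega(M\sqrt T)$, and learning only the parameters costs $\Omega(d\sqrt{MT})$.

Is the minimax regret the sum of these two costs, or must every user pay an extra $\sqrt d$? We show that neither is the case. There is exactly one more term, $d^{5/8}M^{3/4}\sqrt T$, and it dominates when $d^{3/2}\le M\le d^{5/2}$. Our upper bound improves the earlier one by a factor of $\sqrt d$ when $M\ge d^{5/2}$. Our lower bound improves the earlier one by $d^{1/8}$ when $M=d^2$.

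The approach comes from the work of Jun et al. (2019) on low-rank bilinear bandits. They first estimate a subspace, and then keep refining the estimate under a quadratic penalty that is light on that subspace and heavy on its complement. They also observe that a bilinear signal is much weaker than a linear one, and use this to conjecture a lower bound. Both points apply to clustering. One reward from an unlabelled user may say almost nothing about the clusters. The product of two rewards from that user, however, has mean $a^\top\theta_m\theta_m^\top b$, which is a low-rank bilinear form after averaging over users.

Two further ingredients are needed. First, a single round of subspace exploration is too slow. We repeat it, using the current subspace to build better exploration arms by projecting onto the convex hull of the arm set. Second, the signal-strength argument must be made valid against adaptive learners. We do so with an arm set on which only a few arms can look promising at any one time.

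Section 2 states the problem and outlines the result. Sections 3 and 4 present the two stages of ESRR, and Section 5 gives the lower bound. Section 6 reviews related work, and Section 7 lists what remains open.

## 2 Preliminaries

The arm set $\mathcal A$ is a compact subset of the Euclidean unit ball, and $\|\theta_m\|\le1$ for all $m$. For the upper bound we may assume that $\mathcal A$ spans $\mathbb R^d$, by passing to its span. The learner knows $\mathcal A$, $k$, $M$ and $T$. We assume nothing about the sizes of the clusters or the distances between them. Users arrive in cyclic order, and a *pass* is one visit by every user. Uniformly random arrivals are covered by the remarks in Sections 4 and 5.

The minimax regret is
$$\mathcal R^*=\sup_{\mathcal A}\ \inf_{\text{learner}}\ \sup_{\theta_1,\dots,\theta_M}\mathbb E[\mathrm{Regret}].$$
We write $\Theta=[\theta_1,\dots,\theta_M]\in\mathbb R^{d\times M}$, which has rank at most $k$. For a compact set $\mathcal X$, let $\|v\|_{\mathcal X}=\max_{x\in\mathcal X}|\langle x,v\rangle|$. Unmarked norms are Euclidean or operator norms. The map $\Pi_{\mathcal K}$ is the Euclidean projection onto a closed convex set $\mathcal K$. The letters $c,C$ denote positive absolute constants, and $C_0$ is a sufficiently large one. Finally,
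$$\Gamma(M)=M+d^{5/4}\sqrt M+d^2.$$

**Theorem 1** (Informal version of Corollary 1). *For fixed $k\ge2$ and $T\ge d^2$, the minimax regret is $\widetilde\Theta((M+d^{5/8}M^{3/4}+d\sqrt M)\sqrt T)$, and ESRR attains it.*

Here is a heuristic account of the exponent. Suppose the clusters are $\pm\varepsilon u$ for a unit vector $u$. The $T$ visits of one user provide one bilinear observation $\varepsilon^2\langle a,u\rangle\langle b,u\rangle$, with noise of size $1/T$. For generic arms the squared signal is $\varepsilon^4/d^2$. All users together thus supply about $H=M\varepsilon^4T^2/d^2$ nats of information about $u$.

On a worst-case arm set, $H$ nats can be converted into an arm whose correlation with $u$ is about $H/d$. This beats the correlation $d^{-1/2}$ of a random arm when $H>\sqrt d$. Above that threshold the improvement feeds on itself, and below it the learner is stuck. Setting $H=\sqrt d$ gives a regret of $MT\varepsilon=d^{5/8}M^{3/4}\sqrt T$.

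> **Input:** $\mathcal A,k,M,T$. Start with $\hat\theta_m=0$ for all $m$.
>
> In each epoch, group the users by their current estimate. For each group, shrink the arms that have large estimated gaps.
>
> **Stage 1** (Section 3). For each group, grow a matrix $Y$ of reward vectors by repeating:
> - Propose candidate arms by random sampling and by projected power steps.
> - Test whether a candidate's reward vector is poorly explained by the columns of $Y$. If so, append it.
>
> **Stage 2** (Section 4).
> - For each group, estimate every user's parameter, and project the rows of the estimate onto the span of $Y$.
> - Replace all the estimates by the closest assignment with at most $k$ values.
>
> *Figure 1: Outline of Explore Subspace, Refine, Regroup (ESRR).*

## 3 Stage 1: Subspace estimation

Stage 1 looks for a small subspace of $\mathbb R^M$ that nearly contains the vector of mean rewards of *every* arm. It uses only the rank of $\Theta$. In this section and in Theorem 3, $M$ is the size of one group and $\Theta$ holds that group's parameters.

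Let $\mathcal X\subset\mathbb R^d$ be compact and spanning, and let $\mathcal K=\mathrm{conv}(\mathcal X\cup-\mathcal X)$. A *probe* $(x,p)$, with $x\in\mathcal X$ and $p>0$, costs $p$ and returns $\Theta^\top x+p^{-1/2}\xi$ for a fresh $\xi\sim N(0,I_M)$. Section 4 implements probes by pulling arms.

We choose coordinates using two published results.

- By Kiefer and Wolfowitz (1960), after a linear change of coordinates $\mathcal X$ lies in the unit ball, and a finitely supported distribution on unit vectors of $\mathcal X$ has second moment $I/d$.
- By Batson et al. (2012, Theorem 3.1), a decomposition of $I_d$ into rank-one positive semidefinite terms can be reweighted to use at most $4d$ terms, with sum between $I$ and $9I$.

Hence there is a distribution $\pi$ on at most $4d$ points of $\mathcal X$ with
$$\Sigma:=\mathbb E_\pi[xx^\top]\succeq I/(9d).\tag{3}$$
We transform $\Theta$ dually, so rewards and $\|\cdot\|_{\mathcal X}$ are unchanged. Probes then provide two kinds of measurement. In both, we add independent Gaussian noise to reach exactly the stated variance.

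**Row measurement.** For $x\in\mathcal K$, we can observe $\Theta^\top x+\sqrt N\xi$ at cost at most $1/N$. Write $x=\sum_i b_ix_i$ with at most $d+1$ points $x_i\in\mathcal X$ and $\sum_i|b_i|\le1$. Probe each $(x_i,|b_i|/N)$ and combine the results with weights $b_i$. If $x\in\mathcal X$, one probe suffices.

**Full measurement.** At cost 1 we can observe $\Theta+3\sqrt d\,\Omega$, where $\Omega$ has independent standard Gaussian entries. Probe $(x,\pi(x))$ at each support point, obtaining $y_x$, and form $\Sigma^{-1}\sum_x\pi(x)xy_x^\top$. Its noise columns have covariance $\Sigma^{-1}\preceq9dI$.

Given an integer $\ell$, set
$$\tau=2\ell^2d^{1/4}\sqrt M,\qquad V=2\ell^3\big(M+d^{5/4}\sqrt M\big),\qquad J=\lceil\log_2(18d)\rceil.$$
Stage 1 starts with an empty matrix $Y$ and runs $\ell$ iterations. An iteration first forms $\hat A=Y^\top Y+(\tau-M)I$, and is skipped if $\hat A$ has a nonpositive eigenvalue. Otherwise it has four steps.

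1. **Random candidates.** For each $N\in\{2,4,\dots,2^J\}$, draw a batch of $N$ independent points from $\pi$.
2. **Power candidates.** Take a full measurement $X$. Let $v_i$ be an orthonormal eigenbasis of $\hat A$, with eigenvalues $\lambda_i$. Form one more batch from the points
$$\Pi_{\mathcal K}\Big(\frac{\alpha_i}{\sigma_i^2}XYv_i\Big),\qquad \alpha_i^2=\frac{V\lambda_i(\lambda_i+M)}{5\ell M},\qquad\sigma_i^2=18d^2(\lambda_i+M).$$
3. **Test.** For each candidate in a batch of size $N$, take a row measurement $y$ with variance $N$. The candidate passes if
$$\hat q:=\|y\|^2-NM-y^\top Y\hat A^{-1}Y^\top y\ \ge\ 13N\tau.$$
4. **Append.** If any candidate passes, choose one, take a fresh row measurement of it with variance 1, and append the result to $Y$ as a column.

While $Y$ is empty, step 2 and the last term of $\hat q$ are absent. The statistic $\hat q$ estimates a ridge penalty that is small along the directions already found and large on their complement. It is a soft counterpart of the regularizer of Jun et al. (2019).

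The power step rests on the next lemma, which needs no information on the shape of $\mathcal K$. All proofs are in the supplementary material.

**Lemma 1.** *Let $\mathcal K$ be a symmetric closed convex subset of the unit ball, and suppose $\|u\|_{\mathcal K}\ge\alpha>0$. Let $g$ have the same law as $-g$, with $\mathbb E\|g\|^2\le\sigma^2/2$. With probability at least $1/4$, the point $x=\Pi_{\mathcal K}(\alpha\sigma^{-2}(u+g))$ satisfies*
$$\langle x,u\rangle\ge\tfrac14\min\{\alpha,\ \alpha^3/\sigma^2\}.$$

Let $\hat P$ be the orthogonal projector onto the column span of the final $Y$. Its rank is at most $\ell$.

**Theorem 2.** *Suppose $\mathrm{rank}(\Theta)\le k$ and $\|\Theta^\top x\|^2\le S$ on $\mathcal K$, where $S\ge1$. Let $\delta\in(0,1]$ and $\ell\ge C_0k\log(2dS/\delta)$. Stage 1 always uses at most $3d\ell^2$ probes, of total cost at most $\ell(J+3)$. With probability at least $1-\delta/2$,*
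$$\|(I-\hat P)\Theta^\top x\|^2\le V\quad\text{for all }x\in\mathcal K.$$

No lower bound on the singular values of $\Theta$ is required.

## 4 Stage 2: Refining and regrouping

Stage 2 turns the subspace into an estimate for each user. These estimates then determine the groups and arm sets of the next epoch.

**Refinement.** Given a budget $B\ge1$, put $p_0=Bk/\ell^2$. A probe of cost $pp_0$ for $\Theta$, multiplied by $\sqrt{p_0}$, is a probe of cost $p$ for $\sqrt{p_0}\,\Theta$. We run stage 1 on $\sqrt{p_0}\,\Theta$, take one more full measurement $X$ of that matrix, and return
$$\widetilde\Theta=X\hat P/\sqrt{p_0}.$$

**Theorem 3.** *Suppose $\mathrm{rank}(\Theta)\le k$, $\|\theta_m\|_{\mathcal X}\le1$ for all $m$, and $\ell\ge C_0k\log(2dMB/\delta)$. The procedure always uses at most $4d\ell^2$ probes, of total cost at most $B$. With probability at least $1-\delta$,*
$$\sum_{m=1}^M\|\tilde\theta_m-\theta_m\|_{\mathcal X}^2\le\frac{4\ell^5\,\Gamma(M)}{B}.$$

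**Reduction from regret to estimation.** From here on, $M$ is again the total number of users. Theorem 3 controls only the average error, so it is unsafe to eliminate arms. We shrink them instead, using the reweighting of Zhu et al. (2022). Set
$$\delta=\frac1{kMT^2},\quad \ell=\Big\lceil C_0k\log\frac{2dMT}{\delta}\Big\rceil,\quad B_j=4d\ell^2\,2^j,\quad \epsilon_j^2=\frac{4k\ell^5\,\Gamma(M)}{MB_j}.$$

Epoch $j=0,1,\dots$ lasts $2B_j$ passes. It begins with estimates $\hat\theta^j_m$ that take at most $k$ values, where $\hat\theta_m^0=0$. Define
$$\hat\Delta^j_m(a)=\max_{a'\in\mathcal A}\langle a'-a,\hat\theta_m^j\rangle,\qquad \omega_m(a)=1+\frac{\hat\Delta_m^j(a)}{\epsilon_j},\qquad \mathcal X_m=\Big\{\frac a{\sqrt{\omega_m(a)}}:a\in\mathcal A\Big\}.$$
Users with the same estimate form a group and share the set $\mathcal X_m$. All groups run the procedure of Theorem 3 in parallel, each with budget $B_j$.

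To carry out a probe $(a/\sqrt{\omega_m(a)},p)$, every user in the group pulls $a$ exactly $\lceil p/\omega_m(a)\rceil$ times. The average reward divided by $\sqrt{\omega_m(a)}$ has the right mean and variance at most $1/p$. We add noise to make the variance equal to $1/p$. All the probes together take at most $B_j+4d\ell^2\le2B_j$ passes. In the remaining passes, each user receives an arm with $\hat\Delta_m^j(a)=0$.

**Regrouping.** At the end of the epoch, let $(\hat\theta_m^{j+1})_{m\in[M]}$ minimize
$$\sum_{m=1}^M\|\vartheta_m-\tilde\theta_m\|_{\mathcal X_m}^2\tag{4}$$
over all tuples $(\vartheta_m)$ with at most $k$ distinct values.

**Overall regret.** Summing over the epochs gives our upper bound.

**Theorem 4.** *For every arm set and every instance with at most $k$ clusters, ESRR satisfies*
$$\mathbb E[\mathrm{Regret}]\le C\sqrt k\,\ell^{5/2}\big(M+d^{5/8}M^{3/4}+d\sqrt M\big)\sqrt T+CMd\ell^2\log(2T).$$

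**Remark.** Suppose instead that each of the $MT$ arrivals is an independent uniform user. Cut time into windows of $Mw$ rounds, where $w=\lceil12\log(2MT)\rceil$. By a Chernoff bound, with probability at least $1-1/(MT)$, every user appears at most $2w$ times in every window and at least once in every complete window. The arms that ESRR uses in a pass depend only on earlier passes. We can therefore simulate one pass per window, repeating each user's arm and keeping the first reward. This changes Theorem 4 by at most a factor of $O(w)$.

## 5 Lower bound

The next theorem allows any arrival order that is fixed in advance and roughly balanced.

**Theorem 5.** *Let $k\ge2$ and $T\ge d^2$. There is an arm set and a distribution over instances with at most two clusters such that the following holds. For every learner and every fixed sequence of $MT$ arrivals in which no user appears more than $2T$ times,*
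$$\mathbb E[\mathrm{Regret}]\ge c\Big(M+\frac{d^{5/8}M^{3/4}}{\log^{3/8}(2MT)}+d\sqrt M\Big)\sqrt T.$$

For the middle term, the arm set consists of $e^{\widetilde\Theta(\sqrt d)}$ random sign vectors and their negatives. One of these vectors, $u$, is hidden, and each user has parameter $\pm\varepsilon u$.

A bound on the learner's information is not enough by itself, because a few well-chosen bits could identify an arm that is unusually correlated with $u$. We show that, whatever the history, only $O(MT)$ arms have a noticeable chance of being such an arm. We then charge each arm at the first moment it joins this list, when that chance is still small.

Since $Md\le M\sqrt T$ when $T\ge d^2$, Theorems 4 and 5 combine as follows.

**Corollary 1.** *For all $k\ge2$, $M\ge1$ and $T\ge d^2$,*
$$\frac c{\log^{3/8}(2MT)}\ \le\ \frac{\mathcal R^*}{\big(M+d^{5/8}M^{3/4}+d\sqrt M\big)\sqrt T}\ \le\ Ck^3\log^3(2kMT).$$

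**Remark.** Uniform arrivals satisfy the condition of Theorem 5 with probability at least $1/2$ when $T\ge3\log(2M)$, so the lower bound covers them too. The hard instances also have rank one. Thus the rate $\widetilde O((Mk+d\sqrt{kM})\sqrt T)$, obtained for shared representations on the unit ball by Yang et al. (2022), cannot extend to all fixed arm sets.

## 6 Related work

The CLUB algorithm of Gentile et al. (2014) and its successors (Li et al., 2019; Li et al., 2025) have regret $\widetilde O(d\sqrt{kMT})$ plus a cost for identifying the clusters. That cost diverges as the separation or the diversity of the arms tends to zero. These works allow randomly changing arm sets, which we do not treat. For finitely many arms without features, clustered users are studied by Pal et al. (2023), Lee et al. (2023), and Lu and Zhang (2026). The regret in that setting grows polynomially with the number of arms.

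Yang et al. (2021) study linear bandits with a shared $k$-dimensional representation and prove a lower bound of order $(Mk+d\sqrt{kM})\sqrt T$. Yang et al. (2022) match it on the unit ball, for unit-norm parameters and well-conditioned $\Theta$. Hu et al. (2021) allow arbitrary changing arm sets, obtain $\widetilde O((M\sqrt{dk}+d\sqrt{kM})\sqrt T)$, and conjecture that this is tight in their model. More recent work includes an algorithm that explores first and then applies confidence bounds (Lin and Moothedath, 2026), and algorithms for tasks that arrive one after another (Duong et al., 2026). Jun et al. (2019) note that one side of their bilinear model can represent users. Their guarantee depends on the smallest nonzero singular value, which plays the role of a separation.

Several of our tools have earlier sources. Products of observations from the same task are used for subspace estimation by Kong et al. (2020). Adaptive amplification of a weak bilinear signal appears in Lattimore and Hao (2021) and Huang et al. (2021), both on the unit ball. Power iterations with a projection step are familiar from sparse PCA (Yuan and Zhang, 2013). Our determinant potential follows Awerbuch and Kleinberg (2008), and the dyadic batches follow Levin's work-investment strategy (see Goldreich, 2017). The induction over epochs is modelled on Simchi-Levi and Xu (2022). Lemma 2 below is a routine consequence of hypercontractivity. Inner products between large sets are also central to the Gap-Hamming problem (Chakrabarti and Regev, 2012).

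## 7 Conclusion

We determined the minimax regret of clustering linear bandits on a fixed arm set, up to logarithmic factors, for any fixed number of clusters. Several questions remain. First, our bounds differ by a factor of $k^3$, and we have not shown that they match for $T<d^2$. Second, the analysis uses the symmetry and known variance of Gaussian noise, and it does not cover changing arm sets. Third, the regrouping step (4) is a $k$-means problem, and we make no claim about running time. Finally, Theorem 3 needs only low rank, but our reduction from regret needs a small number of groups. We do not know whether the same regret is attainable for general shared representations.

---

# Supplementary Material

## A Proof of Lemma 1

Put $\eta=\alpha/\sigma^2$, and pick $x^*\in\mathcal K$ with $\langle x^*,u\rangle\ge\alpha$. Fix $g$ with $\|g\|\le\sigma$. Let
$$x_\pm=\Pi_{\mathcal K}(\eta(u\pm g)),\qquad D=\langle x_++x_-,u\rangle.$$
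The optimality condition of the projection is $\langle\eta(u\pm g)-x_\pm,\,x^*-x_\pm\rangle\le0$. Also $\|x_\pm\|^2\mp\eta\langle g,x_\pm\rangle\ge-\eta^2\|g\|^2/4$. Together these give
$$\langle x_\pm,x^*\rangle\ge\eta\langle u\pm g,x^*\rangle-\eta\langle u,x_\pm\rangle-\eta^2\sigma^2/4.$$
Adding the two inequalities and using $\|x^*\|\le1$, we get
$$\|x_++x_-\|\ge\eta(3\alpha/2-D).\tag{5}$$

A projection onto a convex set satisfies $\langle\Pi(v)-\Pi(v'),v-v'\rangle\ge\|\Pi(v)-\Pi(v')\|^2$. Take $v=\eta(g+u)$ and $v'=\eta(g-u)$. By symmetry of $\mathcal K$, their projections are $x_+$ and $-x_-$. Hence
$$2\eta D\ge\|x_++x_-\|^2.\tag{6}$$

If $D<\alpha/2$, then (5) and (6) give $D\ge\eta\alpha^2/2$. In all cases, $D\ge\frac12\min\{\alpha,\alpha^3/\sigma^2\}$. So the desired inequality holds for at least one of $g$ and $-g$. Markov's inequality gives $\mathbb P(\|g\|\le\sigma)\ge1/2$, and the symmetry of $g$ completes the proof. ∎

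## B Proof of Theorem 2

Taking $C_0$ large ensures that
$$\ell\ge\max\{10^4,\ 2016J,\ k(J+4),\ 16k\log_2(S+2)\}.$$
An iteration tests at most $J+1$ batches, at cost at most 1 each, and takes at most two other measurements of cost at most 1. It uses at most $2^{J+1}+4d+(\ell+1)(d+1)\le3d\ell$ probes. This proves the resource bounds.

**Notation.** Let $P$ be the projector onto the row space of $\Theta$, and let $P^\perp=I-P$. For the current $Y$, define
$$Z=PY,\qquad A=Z^\top Z+\tau I.$$
For $r>0$, define the ridge penalty
$$q_r(z)=\min_v\big\{\|z-Zv\|^2+r\|v\|^2\big\}=r\,z^\top(rI+ZZ^\top)^{-1}z.$$
Its square root is a norm that is at most the Euclidean norm. Appending a column to $Y$ cannot increase it. We call $Y$ *complete* if $q_{\tau+M}(\Theta^\top x)\le V$ for all $x\in\mathcal K$.

**Step 1: the noise event.** The standardized noises of the row measurements can be drawn in advance, as at most $3d\ell^2$ independent $N(0,I_M)$ vectors. Let $\mathcal E$ be the event that all distinct $\xi,\xi'$ among them satisfy
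$$\|P\xi\|^2\le\ell,\qquad \big|\|P^\perp\xi\|^2-M\big|\le\ell\sqrt M,\qquad|\xi^\top P^\perp\xi'|\le\ell\sqrt M.$$
Since $\mathrm{rank}(P)\le k\le\ell/4$, Bernstein's inequality shows that each condition fails with probability at most $2e^{-c\ell}$. A union bound gives $\mathbb P(\mathcal E)\ge1-\delta/4$ for large $C_0$.

On $\mathcal E$, any matrix $\Xi$ formed from at most $\ell$ distinct noise vectors satisfies
$$\|\Xi^\top P^\perp\Xi-MI\|\le\ell^2\sqrt M\le\tau/2.\tag{7}$$
The matrix $P^\perp Y$ consists only of noise, so (7) implies
$$\|\hat A-A\|\le\tau/2,\qquad\hat A\succeq(\tau/2)I.\tag{8}$$

**Step 2: the test is accurate.** Consider a candidate $x$ with $z=\Theta^\top x$ and test measurement $y=z+\sqrt N\xi$. The statistic can be written as
$$\hat q=\min_v\big\{\|y-Yv\|^2-M(N+\|v\|^2)+\tau\|v\|^2\big\}.$$
Split $y-Yv$ using $P$ and $P^\perp$. By (7), the expression in braces differs from $\|Py-Zv\|^2+\tau\|v\|^2$ by at most $\frac\tau2(N+\|v\|^2)$. Thus
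$$\tfrac12q_\tau(Py)-\tfrac12N\tau\le\hat q\le\tfrac32q_\tau(Py)+\tfrac12N\tau.$$
Since $\|Py-z\|^2\le N\ell\le N\tau/6$, it follows that
$$\tfrac14q_\tau(z)-N\tau\le\hat q\le3q_\tau(z)+N\tau.$$
Call a candidate *strong* if $q_\tau(z)\ge56N\tau$. On $\mathcal E$, every strong candidate passes, and every candidate that passes has $q_\tau(z)\ge4\tau$.

**Step 3: few columns are appended.** On $\mathcal E$, a new column $z'$ of $Z$ satisfies $q_\tau(z')\ge(2\sqrt\tau-\sqrt\ell)^2\ge\tau$. Appending it multiplies $\det(I+ZZ^\top/\tau)$ by $1+q_\tau(z')/\tau\ge2$.

The matrix $Z$ has rank at most $k$. It has at most $\ell$ columns, each of squared norm at most $2S+2\ell$. As $\tau\ge2\ell^2$, the determinant never exceeds $(S+2)^k$. So at most $\ell/16$ columns are appended.

**Step 4: an incomplete $Y$ yields a strong candidate.** Condition on the past at the start of an iteration. Suppose (8) holds, and $z^*=\Theta^\top x^*$ has $q_{\tau+M}(z^*)>V$ for some $x^*\in\mathcal K$. We show that a strong candidate is generated with probability at least $1/4$.

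*Case 1: $q_\tau(z^*)\ge V/2$.* Write $q_\tau(\Theta^\top x)=x^\top Qx$ with $Q\succeq0$, and let $\bar q$ be its mean under $\pi$. By (3),
$$\bar q\ge\frac{\operatorname{tr}Q}{9d}\ge\frac V{18d},\qquad\text{and}\qquad x^\top Qx\le\operatorname{tr}Q\le9d\bar q\ \text{ on }\mathcal K.$$
Let $\phi(p)=\max\{s:\pi(x^\top Qx\ge s)\ge p\}$. This function is nonincreasing, so
$$\bar q=\int_0^1\phi(p)\,dp\le2^{-J}\cdot9d\bar q+\sum_{j=1}^J2^{-j}\phi(2^{-j}).$$
The first term is at most $\bar q/2$. Since $V\ge\ell d\tau$, some $N=2^j$ therefore satisfies
$$\phi(1/N)\ge\frac{N\bar q}{2J}\ge\frac{NV}{36dJ}\ge56N\tau.$$
The batch of size $N$ contains a strong candidate with probability at least $1-1/e$.

*Case 2: $q_\tau(z^*)<V/2$.* Put $h=Z^\top z^*$. The identity $q_r(z^*)=\|z^*\|^2-h^\top(Z^\top Z+rI)^{-1}h$ gives
$$V/2<q_{\tau+M}(z^*)-q_\tau(z^*)=M\,h^\top(A^2+MA)^{-1}h.$$
By (8) and $A\succeq\tau I$, we have $\hat A\preceq\frac32A$ and $\|\hat Av\|\le\frac32\|Av\|$ for all $v$. Hence $\hat A^2+M\hat A\preceq\frac94(A^2+MA)$. Inverting this inequality yields
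$$\sum_i\frac{\langle h,v_i\rangle^2}{\lambda_i(\lambda_i+M)}\ge\frac{2V}{9M}.$$
There are at most $\ell$ terms, so $|\langle h,v_i\rangle|\ge\alpha_i$ for some $i$. Fix this $i$ and drop the subscript.

Write $XYv=u+g$, where $u=\Theta Yv=\Theta Zv$. Then $|\langle x^*,u\rangle|=|\langle h,v\rangle|\ge\alpha$. The vector $g$ is a centred Gaussian with
$$\mathbb E\|g\|^2=9d^2\|Yv\|^2=9d^2(\lambda-\tau+M)\le\sigma^2/2.$$
By Lemma 1, with probability at least $1/4$ the corresponding candidate $x$ and its reward vector $z=\Theta^\top x$ satisfy
$$\langle z,Zv\rangle=\langle x,u\rangle\ge\tfrac14\min\{\alpha,\alpha^3/\sigma^2\}.$$

Next, $(Zv)^\top(\tau I+ZZ^\top)Zv\le\|Av\|^2\le(\lambda+\tau/2)^2\le4\lambda^2$. The Cauchy–Schwarz inequality now gives
$$q_\tau(z)\ge\frac{\tau\langle z,Zv\rangle^2}{4\lambda^2}\ge\frac\tau{64}\min\Big\{\frac{\alpha^2}{\lambda^2},\ \frac{\alpha^6}{\sigma^4\lambda^2}\Big\}.$$
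Using $\lambda\ge\tau/2$ and $V^3\tau\ge16\ell^{11}d^4M^2$, the two ratios satisfy
$$\frac{\alpha^2}{\lambda^2}\ge\frac V{5\ell M}\ge\frac{2\ell^2}5,\qquad \frac{\alpha^6}{\sigma^4\lambda^2}=\frac{V^3\lambda(\lambda+M)}{40500\,\ell^3M^3d^4}\ge\frac{16\ell^8}{81000}\ge\frac{2\ell^2}5.$$
So $q_\tau(z)\ge\ell^2\tau/160\ge56\ell\tau$. The batch has at most $\ell$ members, and therefore $x$ is strong.

**Step 5: conclusion.** Call an iteration successful if it generates a strong candidate, or if at its start $Y$ is complete or (8) fails. By Step 4, each iteration is successful with conditional probability at least $1/4$. By the Azuma–Hoeffding inequality, at least $\ell/8$ iterations are successful, except with probability $e^{-c\ell}\le\delta/4$.

Suppose this happens and $\mathcal E$ holds. If the final $Y$ were incomplete, then $Y$ would have been incomplete throughout. By Step 2, every successful iteration would have appended a column, contradicting Step 3. So the final $Y$ is complete.

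For $x\in\mathcal K$, let $z=\Theta^\top x$, and let $v$ attain the minimum in $q_{\tau+M}(z)$. By (7),
$$\|(I-\hat P)z\|^2\le\|z-Yv\|^2\le\|z-Zv\|^2+(M+\tau/2)\|v\|^2\le V.\qquad∎$$

## C Proof of Theorem 3

Let $\Theta'=\sqrt{p_0}\,\Theta$. Since $p_0\le B$, Theorem 2 applies to $\Theta'$ with $S=MB$. The total cost in the original units is at most $p_0(\ell(J+3)+1)\le p_0\ell^2/k=B$. The number of probes is at most $3d\ell^2+4d\le4d\ell^2$.

The error splits as
$$X\hat P-\Theta'=3\sqrt d\,\Omega\hat P-E,\qquad E=\Theta'(I-\hat P).$$
Given stage 1, $\|\Omega\hat P\|_F^2$ is chi-squared with at most $d\ell$ degrees of freedom. It is at most $3d\ell$ with probability at least $1-\delta/2$. In the coordinates of Section 3 we have $\|\cdot\|_{\mathcal X}\le\|\cdot\|$. So the squared $\mathcal X$-norms of the columns of the first term sum to at most $27d^2\ell$.

The matrix $E$ has rank at most $k$. Let $R$ project onto its row space, and let $e_m$ be the $m$-th coordinate vector. On the event of Theorem 2, every $x\in\mathcal X$ satisfies
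$$|\langle x,Ee_m\rangle|=|\langle E^\top x,Re_m\rangle|\le\sqrt V\,\|Re_m\|.$$
Hence $\sum_m\|Ee_m\|_{\mathcal X}^2\le kV$. Combining the two terms,
$$\sum_m\|\tilde\theta_m-\theta_m\|_{\mathcal X}^2\le\frac{2kV+54d^2\ell}{p_0}\le\frac{4k\ell^3\,\Gamma(M)}{p_0}=\frac{4\ell^5\,\Gamma(M)}B.\qquad∎$$

## D Proof of Theorem 4

Every completed epoch has $B_j\le T$, so Theorem 3 applies to each of its groups, conditionally on the past. There are at most $kT$ such applications. All succeed with probability at least $1-1/(MT)$, and the failure event adds at most 2 to the expected regret. Assume from now on that all succeed.

Summing Theorem 3 over at most $k$ groups gives $\sum_m\|\tilde\theta_m-\theta_m\|_{\mathcal X_m}^2\le M\epsilon_j^2$. The true parameters are feasible in (4). By the triangle inequality, the errors $r_m=\|\hat\theta^{j+1}_m-\theta_m\|_{\mathcal X_m}$ therefore satisfy
$$\sum_mr_m^2\le4M\epsilon_j^2.\tag{9}$$

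**Comparing true and estimated gaps.** We construct numbers $\beta_m^j$ such that, for all $a\in\mathcal A$,
$$\Delta_m(a)\le2\hat\Delta^j_m(a)+\beta^j_m,\qquad\hat\Delta_m^j(a)\le2\Delta_m(a)+\beta_m^j.\tag{10}$$
For $j=0$, take $\beta_m^0=2$. Assume (10) at epoch $j$. The inequality $xy\le x^2/16+4y^2$ gives
$$|\langle a,\hat\theta^{j+1}_m-\theta_m\rangle|\le r_m\sqrt{\omega_m(a)}\le\frac{\epsilon_j+\hat\Delta_m^j(a)}{16}+\frac{4r_m^2}{\epsilon_j}\le\frac{\Delta_m(a)}8+\zeta_m,$$
where $\zeta_m=(\epsilon_j+\beta_m^j)/16+4r_m^2/\epsilon_j$.

Apply this bound to both arms in $\langle a'-a,\hat\theta_m^{j+1}\rangle$. Taking $a'$ optimal for $\theta_m$ gives the first inequality below, and maximizing over $a'$ gives the second:
$$\tfrac78\Delta_m(a)-2\zeta_m\le\hat\Delta_m^{j+1}(a)\le\tfrac98\Delta_m(a)+2\zeta_m.$$
So (10) holds at epoch $j+1$ with $\beta_m^{j+1}=4\zeta_m$.

Let $\bar\beta^j$ be the average of $\beta_m^j$ over users. By (9), $\bar\beta^{j+1}\le\bar\beta^j/4+65\epsilon_j$. Since $\epsilon_{j+1}=\epsilon_j/\sqrt2$, induction gives
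$$\bar\beta^j\le2\cdot4^{-j}+150\epsilon_j.$$

**Summing the regret.** A probe of cost $p$ makes user $m$ pull an arm $a$ at most $p/\omega_m(a)+1$ times. By (10), these pulls incur regret at most $p(2\epsilon_j+\beta_m^j)+2$. Each group makes at most $B_0$ probes, of total cost at most $B_j$. Each of the other pulls, at most $2B_j$ per user, incurs regret at most $\beta_m^j$. The regret of epoch $j$ is thus at most
$$M\big(2\epsilon_jB_j+3\bar\beta^jB_j+2B_0\big)\le CM(\epsilon_jB_j+B_0).$$

Epoch 0 costs at most $4MB_0$ trivially. An epoch $j\ge1$ begins only if $B_j<T$. Summing the geometric series gives
$$\mathrm{Regret}\le C\sqrt{k\ell^5\,\Gamma(M)\,MT}+CMd\ell^2\log(2T).$$
Finally, $\sqrt{M\Gamma(M)}\le M+d^{5/8}M^{3/4}+d\sqrt M$. ∎

## E Proof of Theorem 5

Let $n=MT$. It suffices to give one construction for each of the three terms and use the largest. By conditioning on its random seed, we may assume that the learner is deterministic.

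**The two standard terms.** With one cluster and the unit ball as arm set, the problem is a linear bandit with horizon $n$. Lattimore and Szepesvári (2020, Theorem 24.2 and its proof) show that for $d\le2n$ the regret is at least $d\sqrt n/(16\sqrt3)$, on average over a hypercube of parameters with $\|\theta\|^2=d^2/(48n)$. These parameters are admissible because $n\ge d^2$.

Next take $\mathcal A=\{\pm e_1\}$ and $\theta_m=\pm e_1/(4\sqrt T)$, with independent uniform signs. Given the other signs, the two laws of the history under the two signs of user $m$ have KL divergence at most $1/4$. By Pinsker's inequality, each pull is wrong with probability at least $1/4$. The regret is at least $M\sqrt T/8$.

**Setup for the middle term.** If $M\le d^{3/2}$, then $d^{5/8}M^{3/4}\le d\sqrt M$. If $d\le1600\log(2n)$, the middle term is at most $Cd^{1/2}M^{3/4}\le C(M+d\sqrt M)$. We may therefore assume that $M>d^{3/2}$ and $d>1600\log(2n)$. In particular $n\ge10^6$. Set
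$$H=\sqrt{d\log(2n)},\quad N=\lceil e^{3H}\rceil,\quad\gamma=\frac{12H}d,\quad\kappa=\frac1{10}\sqrt{\frac HM},\quad\varepsilon^2=\frac\kappa{2T\gamma^2},\quad\delta=n^{-3}.$$
Then $e^H\ge n^{40}$, $H\le d$, $\gamma\le1/2$ and $\kappa\le1$. Also
$$\varepsilon^2=\frac{d^{5/4}}{2880\,T\sqrt M\,\log^{3/4}(2n)}\le1.\tag{11}$$

The arm set is $\{\pm u_1,\dots,\pm u_N\}$, for vectors $u_i\in U:=\{\pm d^{-1/2}\}^d$ chosen below. Draw $\iota$ uniformly from $[N]$, and let $\theta_m=w_m\varepsilon u_\iota$ with independent uniform signs $w_m$. We record a pull of $\pm u_i$ by the index $i$, negating the reward when the sign is negative.

Write $i\sim j$ if $|\langle u_i,u_j\rangle|>\gamma$. If the learner never plays an index $i\sim\iota$, its regret is at least $n\varepsilon/2$. By (11), it remains to show that this happens with probability at least $1/2$.

**A censored model.** Define
$$\mu(a,u)=\varepsilon\langle a,u\rangle\,\mathbf 1\{|\langle a,u\rangle|\le\gamma\},$$
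and let the observations be $y_t=w_{m_t}\mu(u_{i_t},u_\iota)+\eta_t$. This model agrees with the true one until an index $i\sim\iota$ is played. The probability of ever playing such an index is thus the same in both, and we work in the censored model.

Let $\mathbb P_j$ be the law of the history given $\iota=j$, averaged over the signs. Let $\mathbb P_0$ be its law when the observations are pure noise. For a history $h=(m_s,i_s,y_s)_{s\le t}$ and a vector $u\in U$, put $\mu_s=\mu(u_{i_s},u)$ and
$$L_h(u)=\exp\Big(-\frac12\sum_{s\le t}\mu_s^2\Big)\prod_{m=1}^M\cosh\Big(\sum_{s\le t:\,m_s=m}\mu_sy_s\Big).$$
Then $L_h(u_j)$ is the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ at $h$. Define
$$f_h=\min\{L_h,e^H\},\qquad F_h=\frac1N\sum_jf_h(u_j),\qquad W_h(i)=\frac1N\sum_{j:\,j\sim i}f_h(u_j).$$
Call an index $i$ *promising at $h$* if $W_h(i)>\delta(1+F_h)$.

**Lemma 2.** *Let $a,u$ be independent and uniform on $U$. Let $f,g\ge0$ have means at most 1, with $\|f\|_\infty\|g\|_\infty\le e^b$ and $b\ge0$. For $s>b$,*
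$$\mathbb E\big[g(a)f(u)\,\mathbf 1\{d|\langle a,u\rangle|>s\}\big]\le2\exp\Big(-\frac{(s-b)^2}{2d}\Big).$$

*Proof.* For $r>0$ and $\rho=\tanh r$, we have
$$e^{rd\langle a,u\rangle}=(\cosh r)^d\prod_{i=1}^d(1+\rho\,d\,a_iu_i).$$
The product is the density of a $\rho$-correlated pair of sign vectors. For such a pair, the two-function hypercontractivity theorem (O'Donnell, 2014, Section 10.1) bounds the mean of $g(a)f(u)$ by $\|g\|_{1+\rho}\|f\|_{1+\rho}$. By our assumptions, this is at most $e^{b\rho/(1+\rho)}\le e^{br}$. So
$$\mathbb E\big[g(a)f(u)e^{rd\langle a,u\rangle}\big]\le e^{dr^2/2+br}.$$
Markov's inequality with $r=(s-b)/d$ bounds the upper tail. Replacing $g(a)$ by $g(-a)$ bounds the lower tail. ∎

**Lemma 3.** *The vectors $u_1,\dots,u_N$ can be chosen so that no index is promising at the empty history, and at most $4n$ indices are promising at any history of length at most $n$ with all $|y_s|\le n$.*

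*Proof.* Draw the vectors independently and uniformly from $U$.

Round each $y_s$ to the nearest multiple of $1/n$. Since $|\mu_s|\le1$, this changes $\log L_h$ by at most $1/2$. An index that was promising therefore satisfies
$$W_h(i)>\delta(1+F_h)/3\tag{12}$$
at the rounded history. The number of rounded histories is at most $(n+1)\big(MN(2n^2+1)\big)^n\le N^{2n}$.

Fix one rounded history $h$, and condition on the vectors whose indices occur in it. There are at most $n$ of these, and $f_h$ is now a fixed function. For uniform $u$, let
$$\bar F=\mathbb Ef_h(u),\qquad\bar W(a)=\mathbb E\big[f_h(u)\mathbf 1\{|\langle a,u\rangle|>\gamma\}\big].$$
Condition also on $u_i$. All but at most $n+1$ terms of $W_h(i)$ are then independent, lie in $[0,e^H]$, and have mean $\bar W(u_i)$. The other terms shift the average by at most $(n+1)e^H/N\le\delta/40$. The same reasoning applies to $F_h$. By Hoeffding's inequality and $Ne^{-2H}\delta^2\ge n^{34}$, the bounds
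$$|F_h-\bar F|\le\delta/20,\qquad|W_h(i)-\bar W(u_i)|\le\delta/20\quad\text{for all }i$$
hold except with probability $2(N+1)e^{-n^{30}}$. When they hold, (12) implies that $u_i$ lies in
$$D=\{a\in U:\bar W(a)>\delta(1+\bar F)/4\}.$$

The set $D$ has measure at most $N^{-2}$. Otherwise, apply Lemma 2 with $g=\mathbf 1_D/\mathbb P(D)$, $f=f_h/(1+\bar F)$, $b=8H$ and $s=12H$. The left side exceeds $\delta/4$, while the right side is $2e^{-8H^2/d}\le n^{-8}$, a contradiction.

The vectors whose indices do not occur in $h$ are independent of $D$. The probability that at least $3n$ of them lie in $D$ is at most $\binom N{3n}N^{-6n}\le N^{-3n}$. Outside these failure events, at most $4n$ indices satisfy (12). For the empty history, the probability that any vector lies in $D$ is at most $1/N$.

Since $\log N\le4n$, the total failure probability is at most
$$N^{2n}\big(2(N+1)e^{-n^{30}}+N^{-3n}\big)+1/N<1.\qquad∎$$

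Fix vectors as in Lemma 3. They depend on neither the learner nor the arrival order. Let $h_t$ be the history after round $t$.

**The likelihood ratio stays small.** Under $\mathbb P_j$ and given $h_{t-1}$, the observation $y_t$ has density
$$e^{-\mu_t^2/2}\big(\cosh(\mu_ty)+v_t\sinh(\mu_ty)\big),\qquad v_t=\tanh\Big(\sum_{s<t:\,m_s=m_t}\mu_sy_s\Big),\tag{13}$$
with respect to $N(0,1)$. The second moment of this density under $N(0,1)$ is $\cosh(\mu_t^2)+v_t^2\sinh(\mu_t^2)$. The conditional KL divergence is at most the logarithm of that quantity, which is at most $\mu_t^4/2+v_t^2\mu_t^2$.

We have $\mu_s^2\le\kappa/(2T)$, and each user has at most $2T$ visits. The sum inside $v_t$ equals $w_{m_t}\sum\mu_s^2+\sum\mu_s\eta_s$, where the second part is a martingale. So $\mathbb E_jv_t^2\le2\kappa^2+2\kappa\le4\kappa$. The chain rule gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le3M\kappa^2=0.03H.$$

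Let $\mathcal B_j$ be the event that $L_{h_t}(u_j)>e^H$ for some $t\le n$. Ville's inequality gives $\mathbb P_0(\mathcal B_j)\le e^{-H}$. By data processing,
$$\mathbb P_j(\mathcal B_j)\le\frac{0.03H+\log2}H\le0.1.\tag{14}$$

**No correlated arm is played.** Mark an index at the first round $t\ge1$ in which it is played or is promising at $h_t$. Let $\mathcal M_t$ be the set of indices marked in round $t$. No index in $\mathcal M_t$ was promising at $h_{t-1}$. The density (13) is at most $e^{|y|}$, so every $i\in\mathcal M_t$ satisfies
$$W_{h_t}(i)\le e^{|y_t|}\,\delta\,(1+F_{h_{t-1}}).$$

Let $\mathcal G_t$ be the event that $|y_s|\le n$ for all $s\le t$. On $\mathcal G_t$, Lemma 3 gives $|\mathcal M_t|\le5n$. Changing measure to $\mathbb P_0$,
$$\begin{aligned}\frac1N\sum_j\mathbb P_j\big(\mathcal G_t,\ L_{h_t}(u_j)\le e^H,\ \exists i\in\mathcal M_t:i\sim j\big)&\le\mathbb E_0\Big[\mathbf 1_{\mathcal G_t}\sum_{i\in\mathcal M_t}W_{h_t}(i)\Big]\\&\le5n\delta\,\mathbb E_0\big[e^{|y_t|}(1+F_{h_{t-1}})\big]\le40n\delta.\end{aligned}$$
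The last step uses $\mathbb E_0F_{h_{t-1}}\le1$, $\mathbb E_0e^{|y_t|}\le4$, and the independence of $y_t$ from $h_{t-1}$ under $\mathbb P_0$.

Every played index is marked in some round. Summing over $t$, and adding (14) and the probability that $\mathcal G_n$ fails, we find that the learner plays an index $i\sim\iota$ with probability at most
$$\frac{40}n+0.1+2ne^{-(n-1)^2/2}<\frac12.$$
Hence, by (11),
$$\mathbb E[\mathrm{Regret}]\ge\frac{n\varepsilon}4\ge c\,\frac{d^{5/8}M^{3/4}\sqrt T}{\log^{3/8}(2MT)}.\qquad∎$$
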